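# A short proof of weak second-order convergence for trust-region methods with incomplete curvature information and strict radius expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gratton, Sartenaer and Toint studied a trust-region method that tests curvature only along fixed directions and only at some iterations. They proved that every limit point of the test iterates is weakly second-order critical. Their theorem assumes an objective bounded below, bounded and Lipschitz continuous Hessians, and asymptotically exact model curvature. It also assumes that the first step accepted after a rejected test step is again a test step, that the radius grows by at least a fixed factor greater than one at very successful iterations, and that boundedly many successful iterations separate consecutive tests. We give a short, self-contained proof, which shows that the last hypothesis can be dropped. The proof rests on a one-step induction that bounds the radius below by a multiple of a Lipschitz function of the current iterate.

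**Keywords:** nonconvex optimization, trust-region methods, negative curvature, global convergence.

## 1 Introduction

A trust-region method for the nonconvex problem

$$\min_{x\in\mathbb{R}^n} f(x) \tag{1.1}$$

can be kept away from strict saddle points by exploiting the leftmost eigenvalue of the Hessian at each iteration (see Conn, Gould and Toint [1, Section 6.6]). This eigenvalue is not always available. With multigrid methods in mind, Gratton, Sartenaer and Toint [5] analysed an algorithm that measures curvature only along a fixed set of *test directions*, and only at certain *test iterations*. Their main result [5, Theorem 3.11] holds under the assumptions recalled in Section 3. It states that, at any limit point of the test iterates, the gradient vanishes and the curvature along every test direction is non-negative.

The only proof of this result known to us is the original one, which adapts that of [1, Theorem 6.6.8]. It quotes first-order convergence from [1], treats separately the case of finitely many successful iterations, and uses five lemmas. It then follows the iterates in and out of two nested neighbourhoods of the limit point, with further case distinctions. The underlying difficulty is that the iterates might come back to a saddle point again and again, each time with a smaller radius acquired elsewhere.

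The usual lower bounds on the radius do not exclude this, because they involve the smallest criticality measure seen *so far*. Rieussec and Bastin [6, 7] have recently used bounds of that type to treat many update rules at once. A bound in terms of the *current* measure is more useful. Curtis, Lubberts and Robinson [3] obtain one by design: like Fan and Yuan [4], they define the radius as a multiple of a criticality measure. They observe that convergence of the measure along the whole sequence then follows directly. They also point out the obstacle for traditional updates, namely that a successful step may make the measure large relative to the radius.

Our purpose is to show that this obstacle disappears when very successful iterations enlarge the radius by a fixed factor, as the theorem of [5] already assumes. A Lipschitz function can increase over one step by at most a multiple of the radius, and the enlargement makes up for that increase. This is Lemma 3.1, which we have not met in the literature. Applied once to the gradient norm and once to the curvature, it proves the theorem without following the iterates through any neighbourhood and without quoting any convergence result. The hypothesis of [5] on the frequency of the tests turns out to be unnecessary.

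Section 2 recalls the algorithm and Section 3 contains the complete proof. Section 4 shows what frequent testing adds to the conclusion, and Section 5 gives some final comments.

## 2 The trust-region algorithm and its curvature tests

The setting is that of [5, Section 2], with the Euclidean norm and inner product. At iteration $k$ one has an iterate $x_k$, a radius $\Delta_k>0$ and a model $m_k$. The model is twice continuously differentiable on $\mathcal{B}_k=\{x \mid \|x-x_k\|\le\Delta_k\}$ and satisfies

$$m_k(x_k)=f(x_k) \quad\text{and}\quad \nabla m_k(x_k)=\nabla f(x_k)\stackrel{\rm def}{=}g_k. \tag{2.1}$$

It need not be quadratic, and we write $H_k=\nabla^2 m_k(x_k)$. Given a fixed, nonempty, closed set $\mathcal{D}$ of unit vectors (the test directions), let

$$\chi_k=\min_{d\in\mathcal{D}}\langle d,H_kd\rangle \quad\text{and}\quad \chi(x)=\min_{d\in\mathcal{D}}\langle d,\nabla^2 f(x)d\rangle. \tag{2.2}$$

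A point $x_*$ is *weakly second-order critical* if $\nabla f(x_*)=0$ and $\chi(x_*)\ge0$. For a step $s_k$, the predicted decrease and the acceptance ratio are

$$p_k=m_k(x_k)-m_k(x_k+s_k) \quad\text{and}\quad \rho_k=\frac{f(x_k)-f(x_k+s_k)}{p_k}. \tag{2.3}$$

The test iterations are those at which $\chi_k$ is available. Their index set $\mathcal{T}$ may be determined during the run.

**Algorithm 2.1: Trust-region method with curvature tests [5]**

**Step 0: Initialization.** Choose $x_0$, $\Delta_0>0$, and constants $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3\le\gamma_4$, $\kappa_{\rm red}\in(0,1)$, $\kappa_{\rm wcc}\in(0,\frac12)$ and $\kappa_{\rm qmd}>0$. Perform Steps 1–3 for $k=0,1,2,\ldots$

**Step 1: Trial step.** Find $s_k$ with $\|s_k\|\le\Delta_k$ such that

$$p_k\ge\kappa_{\rm red}\|g_k\|\min\left[\frac{\|g_k\|}{1+\|H_k\|},\Delta_k\right], \tag{2.4}$$

$$p_k\ge\kappa_{\rm wcc}|\chi_k|\min[\chi_k^2,\Delta_k^2] \quad\text{if } k\in\mathcal{T} \text{ and } \chi_k<0, \tag{2.5}$$

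$$p_k\ge\kappa_{\rm qmd}\|s_k\|^2 \quad\text{if } k\notin\mathcal{T}. \tag{2.6}$$

**Step 2: New iterate.** Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ if not.

**Step 3: New radius.** Choose

$$\Delta_{k+1}\in\begin{cases}[\gamma_3\Delta_k,\gamma_4\Delta_k] & \text{if } \rho_k\ge\eta_2,\\ [\gamma_2\Delta_k,\Delta_k] & \text{if } \eta_1\le\rho_k<\eta_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k] & \text{if } \rho_k<\eta_1.\end{cases} \tag{2.7}$$

As is implicit in [5], we consider an infinite run in which every $\rho_k$ is defined. Then $s_k\neq0$, and $p_k>0$ by (2.4).

Iteration $k$ is called *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$. We denote by $k^+$ the first successful iteration of index at least $k$, when there is one. Rejected steps do not move the iterate, so $x_{k^+}=x_k$.

## 3 Convergence to weakly second-order critical points

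We first list the assumptions of [5], keeping their labels. Four of them concern the objective function.

**AF.1** $f\in C^2(\mathbb{R}^n)$.

**AF.2** $\inf_x f(x)>-\infty$.

**AF.3** For some $\kappa_{\rm uH}>1$ and all $x$, $\|\nabla^2f(x)\|\le\kappa_{\rm uH}-1$.

**AF.4** For some $\kappa_{\rm LH}>0$ and all $x,y$, $\|\nabla^2f(x)-\nabla^2f(y)\|\le\kappa_{\rm LH}\|x-y\|$.

Three concern the models.

**AM.1** For all $k$ and $x\in\mathcal{B}_k$, $\|\nabla^2m_k(x)\|\le\kappa_{\rm uH}-1$.

**AM.2** For all $k$ and $x,y\in\mathcal{B}_k$, $\|\nabla^2m_k(x)-\nabla^2m_k(y)\|\le\kappa_{\rm LH}\|x-y\|$.

**AM.3** If $\|g_k\|\to0$, then $\omega_k\to0$, where

$$\omega_k\stackrel{\rm def}{=}\max_{d\in\mathcal{D}\cup\{s_k/\|s_k\|\}}|\langle d,[\nabla^2f(x_k)-H_k]d\rangle|.$$

The last four concern the algorithm. Assumption AA.3 is not used in this section.

**AA.1** If $k\in\mathcal{T}$ and $k^+$ exists, then $k^+\in\mathcal{T}$. (This is a restriction only for unsuccessful $k$.)

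**AA.2** The set $\mathcal{T}$ is infinite.

**AA.3** For some integer $m\geq 0$, at most $m$ successful iterations lie between any two consecutive elements of $\mathcal{T}$.

**AA.4** $\gamma_3>1$.

Two elementary facts will be used repeatedly. First, the function $f-m_k$ and its gradient vanish at $x_k$ by (2.1). Taylor's theorem thus gives a point $\xi_k\in[x_k,x_k+s_k]$ such that

$$(1-\rho_k)p_k=(f-m_k)(x_k+s_k)=\tfrac12\langle s_k,[\nabla^2f(\xi_k)-\nabla^2m_k(\xi_k)]s_k\rangle. \tag{3.1}$$

Second, the sequence $\{f(x_k)\}$ is non-increasing, so it has a finite limit $f_\infty$ under AF.2. For every successful iteration $j\ge k$,

$$\eta_1p_j\le f(x_j)-f(x_{j+1})\le f(x_k)-f_\infty. \tag{3.2}$$

We now prove the lemma on which the analysis rests.

**Lemma 3.1** *Suppose that AA.4 holds. Let $\psi:\mathbb{R}^n\to\mathbb{R}$ be Lipschitz continuous, and suppose that, for some $k_0\ge 0$ and all $k\ge k_0$,*

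$$\Delta_k\le\psi(x_k)\quad\Longrightarrow\quad\rho_k\ge\eta_2. \tag{3.3}$$

*Then there is a constant $c>0$ such that*

$$\Delta_k\ge c\,\psi(x_k) \tag{3.4}$$

*for all $k$. Moreover, $k^+$ exists whenever $\psi(x_k)>0$.*

**Proof.** Let $L$ be a Lipschitz constant for $\psi$. Take $c>0$ so small that (3.4) holds for $k\le k_0$ and that

$$1+cL\le\gamma_3 \quad\text{and}\quad c(1+L)\le\gamma_1.$$

Assume (3.4) for some $k\ge k_0$. Since $\|x_{k+1}-x_k\|\le\Delta_k$,

$$c\,\psi(x_{k+1})\le c\,\psi(x_k)+cL\Delta_k\le\begin{cases}(1+cL)\Delta_k\le\gamma_3\Delta_k & \text{if } \rho_k\ge\eta_2,\\ c(1+L)\Delta_k\le\gamma_1\Delta_k & \text{if } \rho_k<\eta_2.\end{cases}$$

The first line uses the induction hypothesis. The second uses $\psi(x_k)<\Delta_k$, which follows from (3.3). In both cases the right-hand side is at most $\Delta_{k+1}$ by (2.7), and (3.4) follows by induction.

If $k^+$ does not exist, then $x_j=x_k$ for all $j\ge k$. Hence $c\,\psi(x_k)\le\Delta_j\le\gamma_2^{j-k}\Delta_k$ for all such $j$, and so $\psi(x_k)\le0$. □

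The lemma has an ancestor in [5, (3.34)], where the distance covered by a run of very successful iterations is bounded by a multiple of the last radius. The advantage of (3.4) is that it holds at every iteration, so no such runs need to be located.

It remains to choose $\psi$. The estimates by which we verify (3.3) are the standard ones (compare [1, Theorem 6.4.2] and [5, Lemmas 3.2 and 3.3]), and we give them in full. Our first choice recovers the classical first-order result [1, Theorem 6.4.6] in the case $\gamma_3>1$. Once (3.4) is known, the argument is that of [3].

**Theorem 3.2** *Suppose that AF.1–AF.3, AM.1 and AA.4 hold. Then $\|g_k\|\to0$.*

**Proof.** Let

$$\psi(x)=\theta\|\nabla f(x)\|, \quad\text{where}\quad \theta=\frac{(1-\eta_2)\kappa_{\rm red}}{\kappa_{\rm uH}}.$$

This function is Lipschitz continuous by AF.3. Suppose that $\Delta_k\le\psi(x_k)$. Since $\theta\le1/(1+\|H_k\|)$ by AM.1, the minimum in (2.4) equals $\Delta_k$. Using (3.1), AF.3 and AM.1, we obtain

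$$(1-\rho_k)p_k\le\kappa_{\rm uH}\Delta_k^2\le(1-\eta_2)\kappa_{\rm red}\|g_k\|\Delta_k\le(1-\eta_2)p_k.$$

Thus (3.3) holds and Lemma 3.1 applies. Whenever $g_k\ne0$, the index $k^+$ therefore exists, with $g_{k^+}=g_k$ and $\Delta_{k^+}\ge c\theta\|g_k\|$. By (3.2) and (2.4),

$$f(x_k)-f_\infty\ge\eta_1p_{k^+}\ge\eta_1\kappa_{\rm red}\min[1/\kappa_{\rm uH},c\theta]\,\|g_k\|^2.$$

The left-hand side tends to zero, and hence so does $\|g_k\|$. □

Our second choice of $\psi$ gives the main result.

**Theorem 3.3 (Theorem 3.11 in [5], without AA.3)** *Suppose that AF.1–AF.4, AM.1–AM.3, AA.1, AA.2 and AA.4 hold. Then*

$$\liminf_{k\to\infty,\;k\in\mathcal{T}}\chi(x_k)\ge0. \tag{3.5}$$

*Moreover, if a subsequence $\{x_{k_i}\}$ with $\{k_i\}\subseteq\mathcal{T}$ converges to $x_*$, then $x_*$ is weakly second-order critical.*

**Proof.** Theorem 3.2 and AM.3 give $\omega_k\to0$. The minima of two functions on $\mathcal{D}$ differ by at most the uniform distance between these functions. Hence $|\chi_k-\chi(x_k)|\le\omega_k$, and $\chi$ is Lipschitz continuous by AF.4. We also split the matrix in (3.1) as

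$$[\nabla^2f(\xi_k)-\nabla^2f(x_k)]+[\nabla^2f(x_k)-H_k]+[H_k-\nabla^2m_k(\xi_k)]$$

and deduce from AF.4, AM.2 and the definition of $\omega_k$ that

$$(1-\rho_k)p_k\le(\tfrac12\omega_k+\kappa_{\rm LH}\Delta_k)\|s_k\|^2. \tag{3.6}$$

Fix $\epsilon>0$, set

$$\kappa=\min[\kappa_{\rm qmd},\kappa_{\rm wcc}\epsilon] \quad\text{and}\quad \delta=\min\left[\epsilon,\frac{(1-\eta_2)\kappa}{1+\kappa_{\rm LH}}\right],$$

and choose $k_0$ such that $\omega_k\le\delta$ for $k\ge k_0$. Consider the Lipschitz continuous function

$$\psi(x)=\min[\delta,\,-\chi(x)-2\epsilon].$$

If $k\ge k_0$ and $\psi(x_k)>0$, then $\chi_k\le\chi(x_k)+\delta<-\epsilon$. Condition (2.5) therefore yields

$$p_k\ge\kappa\min[\epsilon^2,\Delta_k^2] \quad\text{for all } k\in\mathcal{T} \text{ with } k\ge k_0 \text{ and } \psi(x_k)>0. \tag{3.7}$$

To verify (3.3), let $k\ge k_0$ and $\Delta_k\le\psi(x_k)$. Then $\psi(x_k)>0$ and $\|s_k\|\le\Delta_k\le\delta\le\epsilon$. It follows that $p_k\ge\kappa\|s_k\|^2$, by (3.7) if $k\in\mathcal{T}$ and by (2.6) otherwise. Hence (3.6) gives

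$$(1-\rho_k)p_k\le(1+\kappa_{\rm LH})\delta\|s_k\|^2\le(1-\eta_2)\kappa\|s_k\|^2\le(1-\eta_2)p_k,$$

and Lemma 3.1 applies, with some constant $c>0$.

Now let $k\in\mathcal{T}$ satisfy $k\ge k_0$ and $\chi(x_k)\le-3\epsilon$, so that $\psi(x_k)=\delta$. By the lemma, $k^+$ exists and $\Delta_{k^+}\ge c\,\psi(x_{k^+})=c\delta$. By AA.1, $k^+\in\mathcal{T}$. Applying (3.2) and (3.7) at iteration $k^+$, we find

$$f(x_k)-f_\infty\ge\eta_1p_{k^+}\ge\eta_1\kappa\min[\epsilon^2,c^2\delta^2].$$

The right-hand side is positive and independent of $k$, so there are only finitely many such $k$. As $\epsilon$ was arbitrary, (3.5) holds. The last assertion follows from (3.5), Theorem 3.2 and the continuity of $\chi$ and $\nabla f$. □

## 4 Application to methods that test curvature regularly

Although Theorem 3.3 does not need AA.3, that assumption allows its conclusion to be extended from the test iterates to all iterates. Conclusions of this whole-sequence type are known when curvature is examined in all directions at every iteration (see, for instance, [2] and [3]).

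**Corollary 4.1** *Suppose that AF.1–AF.4, AM.1–AM.3 and AA.1–AA.4 hold. Then $\liminf_{k\to\infty}\chi(x_k)\ge0$, and every limit point of $\{x_k\}$ is weakly second-order critical.*

**Proof.** For $k\ge\min\mathcal{T}$, let $t(k)$ be the first test iteration of index at least $k$, which exists by AA.2. No iteration $j$ with $k\le j<t(k)$ belongs to $\mathcal{T}$, and at most $m$ of them are successful by AA.3. Bounding each of the accepted steps by (2.6) and (3.2), we obtain

$$\|x_{t(k)}-x_k\|\le m\left(\frac{f(x_k)-f_\infty}{\eta_1\kappa_{\rm qmd}}\right)^{1/2}\longrightarrow0.$$

Since $\chi$ is Lipschitz continuous, $\chi(x_k)-\chi(x_{t(k)})\to0$. The conclusions now follow from (3.5) and Theorem 3.2. □

This form suits the multigrid methods of [5, Section 4], where smoothing iterations test one set of directions $\mathcal{D}_s$ and recursive iterations test another, $\mathcal{D}_r$. The conclusion of Corollary 4.1 does not mention $\mathcal{T}$, so it can be applied to each set in turn. Suppose that, for each of the two sets with its own test iterations, the run satisfies the step conditions (2.4)–(2.6) and the hypotheses of the corollary. Then every limit point is weakly second-order critical with respect to $\mathcal{D}_s\cup\mathcal{D}_r$. These conditions, (2.6) in particular, must be checked for any given implementation.

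## 5 Conclusions and extensions

We have derived the main theorem of [5], including the first-order convergence on which it depends, from a single inductive bound on the radius. The theorem holds without AA.3, that is, however sparse the infinite set of test iterations may be. Under the full hypotheses of [5], its conclusion holds at every limit point of the iterates.

The proof uses little of the update rule. The upper factor $\gamma_4$ plays no part. At very successful iterations, it is enough that $\Delta_{k+1}\ge\Delta_k+\sigma\|s_k\|$ for a fixed $\sigma>0$, so short steps need only produce small enlargements. Indeed, if one takes $cL\le\sigma$ in Lemma 3.1, the first case of the induction becomes $c\,\psi(x_{k+1})\le\Delta_k+cL\|s_k\|\le\Delta_{k+1}$, and nothing else changes.

## References

[1] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

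[2] A. R. Conn, K. Scheinberg, and L. N. Vicente. Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points. *SIAM Journal on Optimization*, 20(1):387–415, 2009.

[3] F. E. Curtis, Z. Lubberts, and D. P. Robinson. Concise complexity analyses for trust region methods. *Optimization Letters*, 12(8):1713–1724, 2018. Our comments refer to the preprint arXiv:1802.07843.

[4] J. Fan and Y. Yuan. A new trust region algorithm with trust region radius converging to zero. In D. Li, editor, *Proceedings of the 5th International Conference on Optimization: Techniques and Applications*, pages 786–794, Hong Kong, 2001.

[5] S. Gratton, A. Sartenaer, and Ph. L. Toint. Second-order convergence properties of trust-region methods using incomplete curvature information, with an application to multigrid optimization. *Journal of Computational Mathematics*, 24(6):676–692, 2006. Numbering refers to Report 05/08, University of Namur, 2005.

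[6] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202, 2026.

[7] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137, 2026.
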